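# Beating $1-1/e$ for Vehicular Task Offloading in Time Linear in the Utility Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Vehicular Edge Computing (VEC), a scheduler decides which Roadside Unit (RSU) serves each task, and with how much bandwidth and computation. Consider $N$ tasks and $M$ RSUs, each with at most $B$ bandwidth units and $C$ computing units, where $C\le B$ by symmetry. Gao and Easwaran gave a $\frac14$-approximation for this problem in time $O(M^2(NBC)^3)$, and methods for separable assignment reach $1-1/e$. We give a deterministic $(1-1/e+10^{-7})$-approximation that runs in $O(NMBC)$ time, counting utility evaluations and arithmetic operations at unit cost. This is linear in the size of the utility table and is optimal for every constant ratio. If utilities are nondecreasing in both resources, the time drops to $O(M(N+C)C\log^4(2B))$. For $N\ge\max\{4M,C\}$, this is optimal up to the logarithmic factor for every constant ratio above $\frac12$. The results are theoretical: the hidden constants are very large.

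## I. Introduction

VEC lets a vehicle run a demanding task on a nearby RSU. The task's deadline can usually be met by several mixes of bandwidth and computation, so the scheduler must choose a mix as well as a location. Gao and Easwaran [1] formulate this as a utility maximization problem $\mathbf P$. Their algorithm, SARound, lists the up to $NMBC$ ways of serving a task, rounds one linear program per RSU, and combines the results by local ratio. Their main theorem gives it the ratio $\frac14$.

The schedule is recomputed in every cycle, so running time matters as much as the ratio. Gao and Easwaran set aside a $\frac1{2+\epsilon}$ variant of their algorithm for this reason. General methods for separable assignment [2]–[4] reach $1-1/e$ up to an arbitrarily small loss, but they must solve a two-dimensional knapsack problem almost exactly for each RSU. We show that one can exceed $1-1/e$ in the time needed, up to a constant factor, to read the utilities.

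| Algorithm | Ratio | Time |
|---|---|---|
| SARound [1] | $1/4$ | $O(M^2(NBC)^3)$ |
| Method of [2] | $1-1/e$ | polynomial in $N,M,B,C$ |
| Method of [4] with exact dynamic programming | $1-1/e-\epsilon$, fixed $\epsilon$ | $\tilde O(NM(BC)^2)$, randomized |
| This paper | $1-1/e+10^{-7}$ | $O(NMBC)$ |
| This paper, monotone utilities | $1-1/e+10^{-7}$ | $O(M(N+C)C\log^4(2B))$ |

The paper makes three contributions.

- We give a deterministic $(1-1/e+10^{-7})$-approximation, SweepRound. On an explicit list $\mathcal L$ of service instances, its time is $|\mathcal L|+MC^2$ up to logarithmic factors (Theorem 2). The dependence on the larger capacity is only polylogarithmic.
- We derive the last two rows of the table (Theorem 3). For monotone utilities, the service instances need not be enumerated.
- We prove lower bounds on the number of utility evaluations (Theorem 4). They match the general bound. When $N\ge\max\{4M,C\}$, they also match the monotone bound up to its logarithmic factor.

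The margin over $1-1/e$ is tiny, and the main advance is that it is achieved in optimal time. We do not claim that SweepRound is practical.

Section II reviews earlier work, and Section III defines the problem. Section IV gives the algorithm and its analysis. Section V proves the lower bounds, and Section VI concludes.

## II. Related Works

Problem $\mathbf P$ extends the Generalized Assignment Problem (GAP) by a second resource and by a menu of options for each task–RSU pair. For GAP, Cohen, Katzir and Raz [5] obtained $\frac12-\epsilon$ by local ratio. For separable assignment with a $\beta$-approximate single-bin routine, Fleischer *et al.* [2] obtained $(1-1/e)\beta$, and Calinescu *et al.* [3] obtained $1-e^{-\beta}-\epsilon$. Ganz Rozenman *et al.* [4] recently reached the latter ratio with a near-linear number of single-bin calls. These results are stated without menus, but the methods carry over. A single RSU can be solved exactly in time $O(N(BC)^2)$, so we regard $1-1/e$ as the ratio to beat.

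Feige and Vondrák [6] exceeded $1-1/e$ by a very small constant for one-resource GAP, starting from a configuration linear program solved by the ellipsoid method. With two resources, Cohen, Kulik and Shachnai [7] obtained $1-\frac{\ln2}{2}-\epsilon$ for identical bins, with sizes and profits independent of the bin. Neither result covers $\mathbf P$.

A single RSU admits an approximation scheme [8]. For arbitrary capacities, however, its exponent must grow with the accuracy unless FPT $=$ W[1] [9]. Bringmann, Kulik and Węgrzycki [10] obtain $\frac23-\epsilon$ in near-linear time for two-dimensional knapsack and relate the complexity of approximating it to $k$-SUM. Our single-RSU routine avoids these barriers by spending an additive term of about $C^2$.

We use several existing ideas:

- Splitting knapsack items by profit is due to Ibarra and Kim [11].
- The bound of two fractional tasks is used in [1] and [8].
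- Our weights resemble the prices used in online allocation with free disposal [12]. They are updated like virtual queues [13], in the spirit of fast fractional packing [14].
- Drawing a second configuration for each bin follows [6].
- Making competing choices strongly negatively correlated is the theme of [15].

## III. System Model and Problem Formulation

We use the model of [1]. RSU $k$ has $B_k\le B$ resource blocks (RBs) and $C_k\le C$ computing units (CUs). Serving task $i$ on RSU $k$ with integer amounts $b\ge1$ and $c\ge1$ gives utility $u_{ik}(b,c)\ge0$. The utility is zero if the RSU is inaccessible or the deadline is missed. Problem $\mathbf P$ asks for the maximum total utility when each task is served at most once and no capacity is exceeded.

The two resources play symmetric roles, so we assume $C\le B$. Utilities are *monotone* if every $u_{ik}$ is nondecreasing in $b$ and $c$. The energy saving in [1], truncated at zero, is monotone whenever extra CUs do not slow a task down. Utility evaluations, arithmetic operations and comparisons take unit time.

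**Definition 1.** A *service instance* $\ell=\langle i,k,b,c\rangle$, with $b\le B_k$ and $c\le C_k$, is one way of serving a task. Its utility is $u(\ell)$. For a list $\mathcal L$ of instances, $\mathcal L^k$ denotes those on RSU $k$. A *configuration* is a subset of $\mathcal L^k$ that respects both capacities and has at most one instance per task.

As in [1], $\mathbf{P_{ILP}}$ is the problem in which $\mathcal L$ is given explicitly. We ignore tasks and RSUs that have no instance, and write OPT for the optimal utility. A configuration has at most $\nu=\min\{N,C\}$ members.

A *point* is a pair $q=(i,\tau)$ of a task and a real number $\tau>0$. An instance $\ell$ of task $i$ *covers* $q$ if $u(\ell)\ge\tau$. We write $\int$ for $\sum_i\int_0^\infty d\tau$, and $x^+=\max\{x,0\}$. Given one configuration per RSU, keep only the best instance of each task. The result is feasible, and its utility is the measure of the covered points.

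## IV. The SweepRound Algorithm

Fix $\varepsilon=10^{-9}$, $s=1/\varepsilon$ and $T=s^2$. These are constants in all running times.

SweepRound passes over the RSUs $T$ times and collects $T$ configurations for each. It then rounds this collection in two ways. Spread works well when most of the utility comes from instances with small demands. Pair gains over $1-1/e$ otherwise.

**Algorithm 1: SweepRound**

1. Give each task $i$ a list $\Lambda_i$ of $s$ zeros.
2. For $t=1,\dots,T$, perform the following *sweep*.
   - For $k=1,\dots,M$:
     - Set $w(\ell)=\frac1s\sum_{y\in\Lambda_i}(u(\ell)-y)^+$ for each $\ell\in\mathcal L^k$, where $i$ is the task of $\ell$.
     - Let $S_{k,t}=\mathrm{Pack}(\mathcal L^k,w)$.
     - For each $\ell\in S_{k,t}$, insert $u(\ell)$ into its task's list and delete the smallest entry of that list.
   - Replace the largest entry of every list by zero.
3. For each task, keep only its $T$ most valuable occurrences in the sets $S_{k,t}$.
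4. Return the better of the solutions produced by Spread and Pair.

### A. Packing a single RSU

A *fractional selection* gives each task a probability distribution on a constant number of its instances in $\mathcal L^k$ and the option of not being served. A task is *fractional* if its distribution is not a point mass.

**Lemma 1.** *For any weights, a fractional selection can be turned in linear time into one with at most two fractional tasks, the same total RB and CU demands, and no smaller weight. No support grows.*

*Proof.* Take three fractional tasks and two supported options for each. Shifting probability within the three pairs has three degrees of freedom, so some nonzero shift preserves both demands. Orient it so that the weight does not fall, and follow it until a probability reaches zero. Each such step takes constant time and shrinks a support. ∎

**Theorem 1.** *There is a deterministic routine Pack that, for any weights $w\ge0$ on $\mathcal L^k$, returns a configuration with at least $1-14\varepsilon$ times the maximum weight. Its time is $O\big((|\mathcal L^k|\log^2(2B)+C^2)\log(2\nu)\big)$.*

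*Proof.* Let $O$ be a maximum-weight configuration and $w_{\max}$ the largest weight, which we may assume is positive. Pack tries all pairs
$$G\in\{2^jw_{\max}:0\le j\le\lceil\log_2\nu\rceil\},\qquad \theta\in\{\varepsilon,\varepsilon^2,\dots,\varepsilon^s\},$$
and returns the best configuration found.

Some $G$ satisfies $w(O)\le G\le2w(O)$. The $s$ intervals $(\varepsilon\theta G,\theta G]$ are disjoint. Hence, for some $\theta$, the members of $O$ with weight in that interval weigh at most $\varepsilon G$ in total. We analyze this pair. Call an instance *heavy* if its weight exceeds $\theta G$, and *light* if its weight is at most $\varepsilon\theta G$. Let $O_H$ and $O_L$ be the corresponding parts of $O$. With $h=1/\theta$, we have $|O_H|\le h$.

*Heavy instances.* Give a heavy instance the score $p=\lfloor w(\ell)/(\varepsilon\theta G)\rfloor\in[s,sh]$ and the type $(p,c)$. Within each type, represent each task by its instance with the fewest RBs. Retain only the $h$ representatives with the fewest RBs. This leaves $O(C)$ instances and takes $O(|\mathcal L^k|+C)$ time.

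The members of $O_H$ can be replaced one at a time by retained instances of the same type, with no more RBs and with distinct tasks. Indeed, if a member's task is not retained for its type, then $h$ other tasks are, and at most $h-1$ of them are in use.

Run a dynamic program over the tasks, using at most one retained instance of each. A state consists of a total score, at most $sh$, and a total number of CUs, at most $C_k$. It stores a set $H$ with these totals and the fewest RBs. There are $O(C)$ states, so the time is $O(C^2)$. Every stored set has at most $h$ members. In the state of $O_H$, the stored set uses no more of either resource than $O_H$, and
$$w(H)\ge w(O_H)-h\varepsilon\theta G=w(O_H)-\varepsilon G.$$

*Light instances.* Consider budgets $\beta\in[1,B_k]$ and $\gamma\in[1,C_k]$ that are powers of $1+\varepsilon$, and put $d(\ell)=(b/\beta,c/\gamma)$. For each price vector $\lambda\in\{0,\varepsilon G,\dots,G\}^2$, form a set $X_\lambda$ as follows. Each task takes its light instance maximizing $w(\ell)-\lambda\cdot d(\ell)$, provided this value is positive.

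Find a maximum-weight convex combination of these sets and the empty set, subject to total demand $d\le(1,1)$. This linear program has constant size. By duality, its value is
$$\min_{\lambda\ge0}\Big[\lambda_1+\lambda_2+\max_X\big(w(X)-\lambda\cdot d(X)\big)\Big],$$
where $X$ ranges over the same sets.

Let $x$ be any fractional selection of light instances with $d(x)\le(1,1)$ and $w(x)\le G$. If a coordinate of $\lambda$ exceeds $G$, the bracket is at least $G$. Otherwise, round $\lambda$ up to a grid point $\lambda'$. Then
$$w(X_{\lambda'})-\lambda\cdot d(X_{\lambda'})\ge w(X_{\lambda'})-\lambda'\cdot d(X_{\lambda'})\ge w(x)-\lambda'_1-\lambda'_2.$$
The value is therefore at least $w(x)-2\varepsilon G$.

Apply Lemma 1 and drop the fractional tasks, losing at most $2\varepsilon\theta G\le\varepsilon G$. Call the result $F(\beta,\gamma)$. Computing all these sets takes $O(|\mathcal L^k|\log^2(2B))$ time.

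*Combining the parts.* For each stored set $H$ that fits, round the two remaining capacities down to budgets and take the corresponding set $F$. Take $F=\emptyset$ if a remaining capacity is zero. Choose the pair maximizing $w(H)+w(F)$. This takes $O(C\log(2B))=O(C^2+\log^2(2B))$ time.

Delete from $F$ the tasks already in $H$, losing at most $h\varepsilon\theta G=\varepsilon G$, and output the union. In the state of $O_H$, the selection $O_L/(1+\varepsilon)$ fits the budgets and weighs at least $w(O_L)-\varepsilon G$. All the losses add up to at most $7\varepsilon G\le14\varepsilon\,w(O)$. ∎

### B. The sweeps

From now on, $S_{k,t}$ denotes the set after Step 3, unless stated otherwise. Let $U=\frac1T\sum_{k,t}u(S_{k,t})$.

**Lemma 2.** $U\ge(1-16\varepsilon)\,\mathrm{OPT}$.

*Proof.* For a point $q=(i,\tau)$, let $Q(q)\in\{0,\dots,s\}$ count the entries of $\Lambda_i$ that are at least $\tau$. Then $w(\ell)$ is the integral of $1-Q/s$ over the points covered by $\ell$. When Pack chooses an instance covering $q$, the counter *rises* by one, unless it equals $s$. At the end of a sweep it *drops* by one, unless it is zero.

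For each point, let $A$ and $D$ be the numbers of rises and drops. Credit a rise to level $j$ with $1-(j-1)/s$, and let $E$ be the point's total credit. Then $E\le A$, and $\int E$ is the total weight returned by Pack.

Let $Y$ be the sum, over all sweeps, of $1-Q/s$ just before the last operation of the sweep. Match each drop from level $j$ with a distinct earlier rise to level $j$. This gives
$$E\le\sum_{\text{drops}}\Big(1-\frac js\Big)+\frac Ds+(A-D),\qquad Y=\sum_{\text{drops}}\Big(1-\frac js\Big)+(T-D).$$
Hence $E\le Y-T+(1+\varepsilon)A$.

Let $\Omega$ be the set of points covered by an optimal solution, so that $\Omega$ has measure OPT. Counters do not fall while the RSUs of a sweep are being processed. Comparing each call of Pack with the optimal solution's configuration on that RSU gives
$$\int E\ge(1-14\varepsilon)\int_\Omega Y\ge\int_\Omega Y-14\varepsilon T\cdot\mathrm{OPT}.$$
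Now use $E\le Y-T+(1+\varepsilon)A$ on $\Omega$, and $E\le A$ elsewhere. We obtain
$$(1+\varepsilon)\int A\ge(1-14\varepsilon)\,T\cdot\mathrm{OPT}.$$

Suppose $r(q)$ of the sets cover $q$ before Step 3. Then $\min\{r,T\}$ cover it afterwards. Since
$$A\le\min\{r,T+s\}\le(1+\varepsilon)\min\{r,T\},$$
we have $\int A\le(1+\varepsilon)TU$. The lemma follows. ∎

### C. Rounding small instances

Let $a=1/25$. An instance on RSU $k$ is *small* if $b\le aB_k$ and $c\le aC_k$, and *large* otherwise. Let $U_{\rm lg}$ be the part of $U$ due to large instances.

**Lemma 3.** *A deterministic $O(|\mathcal L|)$-time routine, Spread, finds a solution of utility at least $0.736\,(U-U_{\rm lg})$.*

*Proof.* Let each task independently pick at most one of its small occurrences, each with probability $1/T$. Step 3 makes this possible.

Fix an RSU. Let $V$ be the utility picked on it, and let $L_1,L_2$ be the picked demands as fractions of its capacities. Each $L_j$ has mean at most 1. Put $D_j=L_j-\mathbb E L_j$. Since $D_j^+\le\frac54(D_j+\frac15)^2$,
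$$\max\{1,L_1,L_2\}\le J:=1+\tfrac54\sum_{j=1}^2\big(D_j+\tfrac15\big)^2.$$

Serve every picked instance to the fractional extent $(1-2a)/J$, apply Lemma 1, and round the fractional tasks up. Both loads remain at most 1. The utility is at least
$$\frac{0.92\,V}{J}\ge0.92\,V\Big(\frac85-\frac{16}{25}J\Big).\tag{1}$$

Condition on a particular occurrence on this RSU being picked. Each $D_j$ then has mean in $[-a,a]$ and variance at most $a$. So the conditional mean of $J$ is at most
$$1+\tfrac52\Big(a+\big(a+\tfrac15\big)^2\Big)=1.244<\tfrac54.$$
Thus the right side of (1) has expectation at least $0.736\,\mathbb EV$. Summing over RSUs gives the claim in expectation.

To derandomize, fix the picks one task at a time without decreasing the conditional expectation of the sum of these right sides. Each is a cubic polynomial in $(V,L_1,L_2)$. Its expectation is determined by the means and the joint central moments of orders two and three, which are additive over independent tasks. A task affects at most $T$ RSUs, so each pick takes constant time. ∎

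### D. Rounding with large instances

A configuration contains at most $n=48$ large instances. In the randomized form of Pair, each RSU $k$ independently draws a *primary* and a *spare*, independently and uniformly from $S_{k,1},\dots,S_{k,T}$. It also selects at most one large instance of its primary, each with probability $1/n$. The task of that instance is the RSU's *leader*.

If exactly two RSUs have a given leader, a fair coin decides which of them uses its primary, and the other uses its spare. Every other RSU chooses between its primary and its spare by its own fair coin. Finally, each task keeps its best instance.

Pairing stops two primaries from duplicating their leader, but it also correlates their other tasks. The next lemma shows that no point is covered with less than the usual guarantee as a result.

**Lemma 4.** *Pair can be derandomized to run in $O(|\mathcal L|)$ time and, if $U>0$, to return utility at least*
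$$\Big(1-\frac1e\Big)U+\frac{0.03}{n^2}\cdot\frac{U_{\rm lg}^2}{U}.$$

*Proof.* Fix a point $q$ of task $i$. Let $x_k$ be the fraction of RSU $k$'s configurations that cover $q$. Put $z=\sum_kx_k\le1$ and $v=\sum_kx_k^2\le1$. Let $f\le z$ be the part of $z$ due to large instances. Then $\int z=U$ and $\int f=U_{\rm lg}$.

Without pairing, $q$ is missed with probability $\pi=\prod_k(1-x_k)$. We have
$$e^{-z}-v/2\le\pi\le e^{-z-v/2}\le e^{-z}-0.14v.\tag{2}$$
The first inequality follows by telescoping, using $0\le e^{-x}-(1-x)\le x^2/2$. The last uses $e^{-z}(1-e^{-v/2})\ge e^{-1}(1-e^{-1/2})v$.

*Notation.* For a task $j$, let $h_{jk}$ be the probability that RSU $k$ has leader $j$. Let $g_{jk}$ be the probability that it has leader $j$ and its primary covers $q$. Define
$$\xi_{jk}=\frac{g_{jk}-x_kh_{jk}}2,\qquad X_j=\sum_k\xi_{jk}^+,\qquad Z_j=\sum_k(-\xi_{jk})^+.$$
We have $\sum_kh_{jk}\le1/n$, $\sum_jh_{jk}\le1$ and $\sum_jg_{jk}\le x_k$. Hence $X_j\le\frac1{2n}$ and $\sum_jX_j\le\frac12$. By Cauchy–Schwarz, $Z_j^2\le\frac1{4n}\sum_kx_k^2h_{jk}$. Therefore
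$$\sum_jX_j^2\le\frac1{4n},\qquad \sum_jZ_j^2\le\frac v{4n},\qquad \sum_{j,k}(\xi_{jk}^+)^2\le\frac v4.\tag{3}$$

*Enabling one leader.* Start with no pairing and enable it for one leader at a time. Enabling $j$ matters only when exactly two RSUs $k,k'$ have leader $j$. Let $I_k$ indicate that the primary of $k$ covers $q$. Given the primaries, pairing changes the probability that both RSUs miss $q$ by
$$\frac{(1-I_k)(1-x_{k'})+(1-x_k)(1-I_{k'})}{2}-\Big(1-\frac{I_k+x_k}2\Big)\Big(1-\frac{I_{k'}+x_{k'}}2\Big),$$
which equals $-(I_k-x_k)(I_{k'}-x_{k'})/4$.

On this event, the remaining RSUs behave as if $k$ and $k'$ were absent, because an RSU has at most one leader. So the miss probability changes by
$$\Delta_j=-\sum_{k<k'}\xi_{jk}\,\xi_{jk'}\,\rho_{jkk'}.\tag{4}$$
Here $\rho_{jkk'}\in[0,1]$ refers to the experiment without $k,k'$, with only the earlier leaders enabled. It is the probability that no RSU has leader $j$ and $q$ is missed.

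*A lower bound on $\rho$.* Identity (4) holds for the experiment on any subset of the RSUs. It shows that enabling $j$ lowers the miss probability by at most $(X_j^2+Z_j^2)/2$. By (3), the miss probability is therefore at least $\pi-\frac1{4n}$ for every subset of RSUs and every set of enabled leaders. Some RSU has leader $j$ with probability at most $1/n$. By (2),
$$\rho_{jkk'}\ge\frac1e-\frac v2-\frac5{4n}\ge\frac13-\frac v2.$$

*The total change.* In (4), use this bound when both $\xi$'s are positive, and use $\rho\le1$ when their signs differ. The other terms are nonpositive. This gives
$$\Delta_j\le-\frac{X_j^2}6+\frac16\sum_k(\xi_{jk}^+)^2+\frac v4X_j^2+X_jZ_j.$$
Since $X_jZ_j\le X_j^2/24+6Z_j^2$, the bounds (3) yield
$$\sum_j\Delta_j\le-\frac18\sum_jX_j^2+\Big(\frac1{24}+\frac1{16n}+\frac3{2n}\Big)v\le-\frac{X_i^2}8+0.08v.\tag{5}$$

For the point's own task, $\sum_kg_{ik}=f/n$ and $\sum_kx_kh_{ik}\le\sqrt v/n$. Thus $X_i\ge(f-\sqrt v)^+/(2n)$. Using $\big((f-\sqrt v)^+\big)^2\ge0.96f^2-24v$, we get
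$$X_i^2/8\ge0.03f^2/n^2-0.01v.$$
Together with (2) and (5), this shows that
$$\Pr[q\text{ is covered}]\ge1-e^{-z}+0.03f^2/n^2.$$

*Summing over points.* On $[0,1]$ we have $1-e^{-z}\ge(1-\frac1e)z+\frac{z(1-z)}{2e}$, because the difference is concave and vanishes at both ends. For $z>0$ we also have $f^2/z-f^2\le z(1-z)$. So $q$ is covered with probability at least
$$\Big(1-\frac1e\Big)z+\frac{0.03}{n^2}\cdot\frac{f^2}{z}.$$
Integrate over the points with $z>0$. By Cauchy–Schwarz, $\int f^2/z\ge U_{\rm lg}^2/U$, which proves the bound in expectation.

*Derandomization.* The independent random variables are the draws and coins of the RSUs, and one coin for each possible leader. Each has a constant number of values. A task occurs on at most $T$ RSUs. Each of these has at most $Tn$ possible leaders, and each leader occurs on at most $T$ RSUs. A task's final utility thus depends on a constant number of variables, and its conditional expectation can be computed in constant time. Fixing the variables one by one takes linear time in total. ∎

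### E. The overall guarantee

**Theorem 2.** *SweepRound is a deterministic $(1-1/e+10^{-7})$-approximation algorithm for $\mathbf{P_{ILP}}$. Its time is*
$$O\big((|\mathcal L|\log^2(2B)+MC^2)\log(2\nu)\big).$$

*Proof.* Assume $\mathrm{OPT}>0$. If $U_{\rm lg}\le0.14U$, Spread returns at least $0.736\cdot0.86\,U>0.6329\,U$. Otherwise Pair returns at least
$$\Big(1-\frac1e+\frac{0.03\cdot0.14^2}{48^2}\Big)U\ge\Big(1-\frac1e+2.5\cdot10^{-7}\Big)U.$$
In both cases, Lemma 2 gives utility at least $(1-1/e+2\cdot10^{-7})\,\mathrm{OPT}$. Pack is called $T$ times per RSU, and all other work takes $O(|\mathcal L|)$ time. ∎

To solve $\mathbf P$, we first shorten the list of instances.

**Theorem 3.** *Problem $\mathbf P$ has a deterministic $(1-1/e+10^{-7})$-approximation with running time $O(NMBC)$. For monotone utilities, the same ratio is achievable in time $O(M(N+C)C\log^4(2B))$.*

*Proof.* Suppose first that the utilities are monotone. For each pair $(i,k)$, let $\bar u_{ik}=u_{ik}(B_k,C_k)$, and skip the pair if this is zero. Consider the levels $\bar u_{ik}(1+\varepsilon)^{-j}$ for $j=0,1,\dots$, stopping at the first one that is at most $\varepsilon\bar u_{ik}/C$. For each level and each $c$, use binary search to find the least $b$ reaching that level. If there is one, put the instance in $\mathcal L$. Then $|\mathcal L|=O(NMC\log(2C))$.

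Take an optimal solution of $\mathbf P$. Any member with utility at least $\varepsilon\bar u_{ik}/C$ can be replaced by a listed instance with the same CUs and no more RBs, losing at most a factor $1+\varepsilon$.

On each RSU $k$, the other members number at most $C$. Their total utility is at most $\varepsilon\max_i\bar u_{ik}$, where $i$ ranges over the tasks served on $k$. These maxima sum to at most OPT, because each RSU could be given entirely to its maximizing task. Hence the optimum on $\mathcal L$ is at least $(1-2\varepsilon)\mathrm{OPT}$.

The bound $1-1/e+2\cdot10^{-7}$ in the proof of Theorem 2 absorbs this loss. The total time is
$$O\big(NMC\log^4(2B)+MC^2\log(2\nu)\big).\tag{6}$$

For general utilities, first compute $\max_{b'\le b,\,c'\le c}u_{ik}(b',c')$ and a maximizer for all $i,k,b,c$. This takes $O(NMBC)$ time. It gives monotone utilities with the same optimum, and the maximizers convert any solution back. Finally, (6) is $O(NMBC)$ because $\log^4(2B)=O(B)$, $C\le B$ and $\log(2\nu)=O(N)$. ∎

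**Discussion.** Like SARound, each sweep visits the RSUs in order and discounts tasks that were already chosen. The lists make this discount gradual. The average configuration therefore retains almost all of OPT while using each task at most once on average. Nearly all of the remaining loss occurs in rounding.

## V. Lower Bounds on the Running Time

The following bounds count utility evaluations in the worst case. They hold for randomized algorithms, with the ratio measured in expectation, and need no complexity assumption.

**Theorem 4.**

*(a) Any algorithm for $\mathbf P$ with ratio $\alpha>0$ makes at least $\alpha NMBC-N$ evaluations.*

*(b) Let $0<\eta<\frac12$, $N\ge4M$ and $C\ge2$. Any algorithm with ratio greater than $\frac12+\eta$ for monotone utilities makes at least $\eta^2NM(C-1)/2-2M$ evaluations.*

*Proof.* In both parts, all RSUs are accessible and all deadlines are loose.

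(a) Give every RSU capacities $B$ and $C$. Give one uniformly random instance utility 1, and all others utility 0. An algorithm making $r$ evaluations outputs at most $N$ instances. It therefore outputs the valuable one with probability at most $(r+N)/(NMBC)$.

(b) Give every RSU $C$ units of each resource. For $k\le M$, task $k$ has utility 1 on RSU $k$ when $b+c\ge C$. Every other task–RSU pair has utility 1 when $b+c\ge C+1$.

Choose distinct tasks $i_1,\dots,i_M>M$ uniformly at random, and independent uniform numbers $p_k\in\{1,\dots,C-1\}$. Give utility 1 also to the *secret* instances $\langle i_k,k,p_k,C-p_k\rangle$. All remaining utilities are zero, so the utilities are monotone.

RSU $k$ can serve its secret together with task $k$, so $\mathrm{OPT}\ge2M$. An RSU holds at most two instances of positive utility. It holds two only if both have $b+c=C$, and then one of them is its secret. A solution's utility is thus at most $M$ plus the number of secrets in it.

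Let $H=N(C-1)/2$, and suppose the algorithm makes at most $\eta^2MH-2M$ evaluations. Make it also evaluate its output instances with $b+c=C$, of which there are at most $2M$.

Condition on its random bits and on all secrets except that of RSU $k$. This secret is uniform on $(N-2M+1)(C-1)\ge H$ possibilities. Until it is found, the evaluations do not depend on it. So the first $\eta H$ evaluations on RSU $k$ find it with probability at most $\eta$.

At most $\eta M$ RSUs receive more than $\eta H$ evaluations. The expected number of secrets found is therefore at most $2\eta M$. The expected utility is at most $(1+2\eta)M\le(\frac12+\eta)\,\mathrm{OPT}$. ∎

## VI. Conclusion

Problem $\mathbf P$ has a deterministic approximation with ratio strictly above $1-1/e$ that runs in the optimal time $O(NMBC)$. For monotone utilities and $N\ge\max\{4M,C\}$, the time needed for any constant ratio above $\frac12$ and at most $1-1/e+10^{-7}$ is $NMC$, up to factors polylogarithmic in $B$.

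Two questions remain. The first is whether linear time allows a substantially larger ratio, or this ratio with practical constants. The second is whether the term $MC^2$ can be removed from Theorem 2, which would give near-linear time on explicit lists when both capacities are exponentially large.
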